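\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\def\RR{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{On optimal mixtures of extreme points in a convex space:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We revisit the minimization of an affine function over a compact convex space $E$ under $J$ affine inequality constraints. Piunovskiy and Zhang proved that some optimal solution is a mixture of at most $J+1$ extreme points of $E$. We give a short, self-contained proof under the same hypotheses, by performing one lexicographic minimization over the mixtures of $J+1$ arbitrary points. The proof needs only compactness, the strict convexity of the exponential function, and the linear dependence of $J+2$ vectors in $\RR^{J+1}$.
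\bigskip

\section{Introduction}\label{SecIntro}

A convex space is a set in which finite mixtures can be formed, although it may admit no embedding into a vector space. Such spaces occur in Markov decision processes with total costs, where occupation measures can take infinite values, see e.g., \cite{PZb}. Piunovskiy and Zhang \cite{PZ} showed that, under compactness and semicontinuity conditions, an affine program with $J$ constraints in a convex space $E$ is solved by a mixture of at most $J+1$ extreme points.

The only earlier proof in this generality that we know of is theirs. It takes a Pareto optimal point in the set of finite performance vectors, and describes its minimal face through a chain of supporting hyperplanes, using the Feinberg--Shwartz lemma \cite{FS}. That face is shown to be compact, and the Krein--Milman and Carath\'eodory theorems are applied to it. Its extreme points are then lifted to $E$ by a separate existence result for extreme points in convex spaces. A further argument covers an infinite optimal value. In vector spaces, results of this kind are usually derived from Dubins' theorem \cite{Dubins}, which was recently given a short proof from the Minkowski and Carath\'eodory theorems in \cite[Proposition 3.2]{HKW}. However, the conclusion of Dubins' theorem can fail in the present setting, see Example \ref{Ex}.

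The contribution of this note is a direct proof. Among the feasible mixtures of $J+1$ arbitrary points of $E$, we minimize the objective and break ties in favour of the more dispersed mixture. If one of the selected points were not extreme, splitting it would give a better mixture of $J+2$ points. By linear algebra, one of these $J+2$ points could be discarded at no loss, which is a contradiction. Thus optimality, the bound $J+1$ and the existence of extreme points are obtained together. No faces, Pareto sets, separation theorems or representation theorems are used, and an infinite optimal value is not a separate case.

The ingredients are classical, and only their combination into a proof of this theorem is claimed as new. Successive optimization of a well-ordered family of functions goes back to Krein and Milman \cite{KM}. The use of convex test functions to push a measure onto the extreme points comes from Choquet theory, see Herv\'e \cite{Herve}, Choquet and Meyer \cite{CM}, and the book \cite{Phelps}. A point is discarded as in the textbook proof of Carath\'eodory's theorem; for a version that also keeps track of a quadratic criterion, see \cite[Section 2]{FMMZ}. None of these works is needed to check the proof.

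Section \ref{SecProblem} fixes the terminology and states the theorem. Section \ref{SecPrelim} records two routine topological facts, Section \ref{SecProof} contains the proof, and Section \ref{SecConclusion} concludes.

\section{Problem statement and main result}\label{SecProblem}

The setting is that of \cite{PZ}. Throughout, $0\cdot\infty:=0$ and $e^{-\infty}:=0$. Compact spaces are not assumed to be Hausdorff.

\subsection{Basic definitions}

\begin{definition}[Cone and convex set]
A cone is a set $X$ with a commutative and associative addition, a neutral element ${\bf 0}$, and a multiplication by scalars from $[0,\infty)$, such that
\[
a(x+y)=ax+ay,\quad (a+b)x=ax+bx,\quad a(bx)=(ab)x,\quad 1x=x,\quad 0x={\bf 0}
\]
for all $x,y\in X$ and $a,b\in[0,\infty)$. A set $E\subseteq X$ is convex, or a convex space, if $\lambda y+(1-\lambda)z\in E$ whenever $y,z\in E$ and $\lambda\in[0,1]$.
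\end{definition}

\begin{definition}[Extreme point and affine function]
Let $E$ be a convex set in a cone. A point $x\in E$ is extreme if $x=\lambda y+(1-\lambda)z$ with $y,z\in E$ and $\lambda\in(0,1)$ forces $y=z$ (and hence $y=z=x$). A function $f:E\to(-\infty,\infty]$ is affine if $f(\lambda y+(1-\lambda)z)=\lambda f(y)+(1-\lambda)f(z)$ whenever $y,z\in E$ and $\lambda\in[0,1]$.
\end{definition}

By induction, $E$ contains all finite convex combinations of its points, and affine functions preserve them.

\subsection{Problem statement and main result}

Let $E$ be a nonempty convex set in a cone, equipped with a topology. No continuity of the algebraic operations is assumed. Write $\hat{\cal C}(E)$ for the set of affine functions $E\to(-\infty,\infty]$ that are lower semicontinuous and bounded below. This set is called total if it separates the points of $E$.

Given an integer $J\ge0$, functions $W_0,\dots,W_J\in\hat{\cal C}(E)$ and numbers $d_1,\dots,d_J\in\RR$, the problem is
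\begin{equation}\label{Problem}
\mbox{minimize } W_0(x) \mbox{ over } x\in E,\quad\mbox{subject to } W_j(x)\le d_j,~j=1,\dots,J.
\end{equation}
A point of $E$ is feasible if it meets the constraints, and optimal if, in addition, no feasible point has a smaller value of $W_0$. The problem is consistent if a feasible point exists. The optimal value may be $+\infty$.

\begin{theorem}[Piunovskiy and Zhang]\label{Main}
Let $E$ be compact, let $\hat{\cal C}(E)$ be total, and let problem (\ref{Problem}) be consistent. Then problem (\ref{Problem}) has an optimal solution $x^\ast=\sum_{k=1}^{J+1}\alpha_kx_k$, where $x_1,\dots,x_{J+1}$ are extreme points of $E$, not necessarily distinct, $\alpha_k\ge0$, and $\sum_{k=1}^{J+1}\alpha_k=1$.
\end{theorem}

In contrast with the setting of Dubins' theorem, it is not enough to take for $x^\ast$ an optimal extreme point of the feasible set.

\begin{example}\label{Ex}
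Let $E=[0,1)$, with the closed sets $\emptyset$, $E$ and $[0,a]$, $0\le a<1$. This space is compact, since the only open set containing $0$ is $E$. The function $W_1(x)=x$ lies in $\hat{\cal C}(E)$ and separates points. Take $J=1$, $d_1=1/2$ and $W_0\equiv0$. Then $1/2$ is optimal, and is extreme in the feasible set $[0,1/2]$. It is not a mixture of extreme points of $E$, the only such point being $0$.
\end{example}

\section{Preliminary results}\label{SecPrelim}

Both lemmas of this section are standard. We prove them to keep the note self-contained.

\begin{definition}[Mixture]
An $n$-mixture is a tuple $m=(\alpha_1,\dots,\alpha_n;x_1,\dots,x_n)$ of weights $\alpha_k\ge0$ with sum $1$ and points $x_k\in E$. The set of $n$-mixtures, with the topology inherited from $\RR^n\times E^n$, is denoted by $M_n$. For $g:E\to(-\infty,\infty]$, we put
\[
m(g):=\sum_{k=1}^n\alpha_kg(x_k).
\]
\end{definition}

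\begin{lemma}\label{LemLsc}
If $g:E\to(-\infty,\infty]$ is lower semicontinuous and bounded below, then $m\mapsto m(g)$ is lower semicontinuous on $M_n$.
\end{lemma}
\par\noindent\textit{Proof.} The weights sum to $1$, so after adding a constant we may assume that $g\ge0$. For $c\ge0$, the set
\[
\{m:~\alpha_kg(x_k)>c\}=\bigcup_{s>0}\{m:~\alpha_k>s,~g(x_k)>c/s\}
\]
is open. Hence $m(g)$ is a finite sum of nonnegative lower semicontinuous functions of $m$. $\hfill\Box$
\bigskip

Let $I$ be a well-ordered set. For $u,v\in(-\infty,\infty]^I$, write $u\prec v$ if $u\ne v$ and $u_i<v_i$ at the first index $i$ where they differ. This is the lexicographic order, and it is a total order.

\begin{lemma}\label{LemLex}
Let $K$ be a nonempty compact space, and let $h_i:K\to(-\infty,\infty]$, $i\in I$, be lower semicontinuous. Then $(h_i(m))_{i\in I}$ attains a lexicographic minimum over $m\in K$.
\end{lemma}
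\par\noindent\textit{Proof.} Define $K_i$ recursively as the set of minimizers of $h_i$ on $K\cap\bigcap_{l<i}K_l$. By compactness, nested nonempty closed subsets of $K$ have a nonempty closed intersection, and on such a set the minimizers of $h_i$ form a nonempty closed set. So the $K_i$ are nested, nonempty and closed, and they have a common point $m^\ast$. If $m\in K$ satisfies $h_l(m)=h_l(m^\ast)$ for all $l<i$, then, by induction on $l$, $m\in K_l$ for all $l<i$. Therefore $h_i(m^\ast)\le h_i(m)$. $\hfill\Box$

\section{Proof of Theorem \ref{Main}}\label{SecProof}

\par\noindent\textit{Proof of Theorem \ref{Main}.} Form a well-ordered list $(g_i)_{i\in I}$ that starts with $W_0$ and continues with all the functions
\[
-e^{-f},\qquad f\in\hat{\cal C}(E).
\]
Every $g_i$ is lower semicontinuous and bounded below, because $t\mapsto-e^{-t}$ is continuous and increasing on $(-\infty,\infty]$. For a mixture $m$ of any length, define its score
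\[
S(m):=(m(g_i))_{i\in I},
\]
and call $m$ feasible if $m(W_j)\le d_j$ for $j=1,\dots,J$. Scores are compared lexicographically. Let $K$ be the set of feasible $(J+1)$-mixtures.
\medskip

\textit{Step 1. Some $m^\ast=(\alpha_1,\dots,\alpha_{J+1};x_1,\dots,x_{J+1})\in K$ has the least score in $K$, and the point $x^\ast:=\sum_k\alpha_kx_k$ is optimal for problem (\ref{Problem}).}

The space $M_{J+1}$ is compact, being the product of a simplex and $E^{J+1}$, and $K$ is closed in it by Lemma \ref{LemLsc}. Each feasible point $x$ gives a mixture $m_x:=(1,0,\dots,0;x,\dots,x)\in K$, so $K\ne\emptyset$. Lemmas \ref{LemLsc} and \ref{LemLex} now provide $m^\ast$. Since $W_j(x^\ast)=m^\ast(W_j)$ for all $j$, the point $x^\ast$ is feasible. Since $W_0$ heads the list, $W_0(x^\ast)\le m_x(W_0)=W_0(x)$ for every feasible $x$.
\medskip

\textit{Step 2. Every feasible $(J+2)$-mixture $m$ satisfies $S(m^\ast)\preceq S(m)$.}

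Let $m$ have weights $\beta=(\beta_k)$ and points $y_k$. If some weight is zero, deleting that term gives an element of $K$ with the same score, and we are done. Otherwise, feasibility makes all the numbers $W_j(y_k)$ with $j\ge1$ finite. The $J+1$ equations
\[
\sum_{k=1}^{J+2}v_k=0,\qquad \sum_{k=1}^{J+2}v_kW_j(y_k)=0,\quad j=1,\dots,J,
\]
have a solution $v\ne0$ in $\RR^{J+2}$, which has entries of both signs by the first equation. Move the weights from $\beta$ in the direction $v$, and separately in the direction $-v$, until some weight first vanishes. This yields two feasible mixtures $m'$ and $m''$ of the points $y_k$, each with a zero weight. Label them so that $S(m')\preceq S(m'')$. By the case already treated, $S(m^\ast)\preceq S(m')$.

As $\beta$ lies strictly between the two new weight vectors, there is $\theta\in(0,1)$ with
\[
S(m)=\theta S(m')+(1-\theta)S(m'')
\]
coordinatewise. Hence $S(m)$ agrees with $S(m')$ wherever $S(m'')$ does. At the first index $i$ where $S(m')$ and $S(m'')$ differ, if there is one, we have $m'(g_i)<m''(g_i)\le\infty$, and so $m'(g_i)<m(g_i)$. Thus $S(m^\ast)\preceq S(m')\preceq S(m)$.
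\medskip

\textit{Step 3. If $\alpha_k>0$, then $x_k$ is an extreme point of $E$.}

Suppose that $x_k=\lambda y+(1-\lambda)z$ with $\lambda\in(0,1)$ and distinct $y,z\in E$. In $m^\ast$, replace $x_k$ by the two points $y$ and $z$, with weights $\alpha_k\lambda$ and $\alpha_k(1-\lambda)$. The resulting $(J+2)$-mixture $m$ has $m(W_j)=m^\ast(W_j)$ for $j=0,\dots,J$, so it is feasible. For each $f\in\hat{\cal C}(E)$,
\[
\lambda e^{-f(y)}+(1-\lambda)e^{-f(z)}\ge e^{-(\lambda f(y)+(1-\lambda)f(z))}=e^{-f(x_k)},
\]
and the inequality is strict if $f(y)\ne f(z)$. Indeed, for finite values this is the strict convexity of the exponential function, and if either value is infinite, the right-hand side is zero. Since $e^{-f}$ is real-valued and $\alpha_k>0$, we get $m(-e^{-f})\le m^\ast(-e^{-f})$, with strict inequality whenever $f$ separates $y$ and $z$. Such an $f$ exists by totality. So no coordinate of the score has increased, and at least one has decreased. Therefore $S(m)\prec S(m^\ast)$, contrary to Step 2.
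\medskip

Finally, replace each $x_k$ of weight zero by one of the points of positive weight. This leaves $x^\ast$ unchanged and makes all of $x_1,\dots,x_{J+1}$ extreme. $\hfill\Box$

\section{Conclusion}\label{SecConclusion}

We have proved the theorem of \cite{PZ}, with its original hypotheses, by optimizing over representations of a solution. A feasible mixture of $J+1$ points with the least score cannot be improved by allowing one more point, whereas splitting a non-extreme point would improve it. The argument never subtracts points of $E$, and does linear algebra only on finite values of the constraint functions. For this reason, neither the absence of a vector space nor an infinite objective requires extra work.

\end{document}
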